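\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\prd}{prd}
\DeclareMathOperator{\dist}{dist}

\title{Exactly Associative ReLU Networks for Multiplication:\\ Rigidity and Optimal Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constructive approximation by deep ReLU networks relies on a gate that approximately multiplies two numbers. The standard gate is commutative and treats $0$ and $1$ exactly, but it is not associative. This paper determines when associativity can be exact as well. In a finite-dimensional semisimple normed algebra, multiplication on the ball of radius $M$ is a uniform limit of associative ReLU networks if and only if the algebra is commutative and $M\le1$. The main step is a rigidity theorem for nonabelian Lie groups, which needs no unit element and no cancellation law. In particular, associative ReLU networks of any size stay a fixed distance away from the matrix product and from the scan operator of linear recurrences. On $[0,1]$, we construct an associative gate of optimal size $\mathcal O(\log(1/\epsilon))$ that multiplies any number of factors with error $\epsilon$. It yields two-dimensional convolutional networks that multiply all pixels of an image in depth of optimal order.
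\end{abstract}

\section{Introduction}

Much of the approximation theory of deep learning rests on one fact: a ReLU network with $\mathcal O(\log(1/\epsilon))$ weights multiplies two bounded numbers with error $\epsilon$ \cite{Yar}. Repeated use of this gate produces polynomials and sparse grid bases. It underlies the rates for Korobov functions obtained with fully connected networks \cite{MD} and with one-dimensional convolutional neural networks (CNNs) \cite{MZ}.

Fang, Shi, Xu and Zhou \cite{FSXZ} carried this program over to two-dimensional (2D) CNNs. Their central task is to multiply all entries of a $d\times d$ image, which they do by pairing first columns and then rows with a gate $\prd_n$. This gate is symmetric, maps $[0,1]^2$ to $[0,1]$, and has $0$ as an absorbing element and $1$ as a neutral element \cite[Lemma 6]{FSXZ}. It thus satisfies every axiom of a commutative monoid with zero except associativity. That axiom fails (see Subsection \ref{sub:gates}), so the computed product depends on the order in which the pixels are merged. We ask:
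\begin{quote}
\emph{Which multiplications can be approximated by exactly associative ReLU networks, and at what cost?}
\end{quote}

Associativity is what makes the result of a pooling operation or a parallel scan independent of the schedule \cite{Ble,SWL}. Ong and Veli\v{c}kovi\'c \cite{OV} encouraged it in learned aggregators by a penalty. Abe, Maehara and Sato \cite{AMS} enforced it through the form $\phi^{-1}(\phi(x)+\phi(y))$, and proved this form universal for abelian Lie group laws on Euclidean space. To model $xy$ on the real line, they built an exact product into the architecture.

The closest result on the negative side is due to Gluck \cite{Glu}, who showed that connected piecewise linear groups are abelian. This does not decide our question. An associative map that is uniformly close to a group law may have no unit, and its translations may fold or collapse open sets. Moreover, its linear pieces may be far smaller than the approximation error.

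Our contributions are the following.
\begin{enumerate}
\item \textbf{Classification.} For semisimple algebras, associative approximation on the ball of radius $M$ is possible exactly when the algebra is commutative and $M\le 1$. Both conditions are necessary for every algebra. Thus real multiplication qualifies on $[-1,1]$ and complex multiplication on the closed unit disc, but neither does on any larger ball.
\item \textbf{Rigidity.} The law of a connected nonabelian Lie group has no associative approximation on any open set that contains the first seven powers of some element. The set need not contain the unit, and associativity is assumed only inside it.
\item \textbf{Construction and optimality.} On $[0,1]$, associativity costs only a constant factor in size. A 2D CNN with boundedly many channels and kernel size $2k+1$ multiplies all $d^2$ pixels in depth $d/(2k)+\mathcal O(\log(1/\epsilon))$, and each of the two terms is necessary.
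\end{enumerate}

The main new idea is that cancellation need not be assumed. A piecewise linear map close to a homeomorphism is injective on some possibly tiny open set. Associativity copies this set to every point of a region whose size does not depend on the network. We can then build a local group of fixed size, to which Gluck's argument applies.

Two limitations should be noted. Our gates act on the space in which the factors lie, without additional hidden coordinates. Also, among commutative algebras that are not semisimple, we prove sufficiency only for limits of semisimple ones.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:main} states the results and compares them with earlier bounds. Section \ref{sec:proofs} derives them from three propositions, and Section \ref{sec:con} concludes. The appendices contain the network constructions, the proofs of the propositions, and two technical lemmas.

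\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $\sigma(x)=\max\{x,0\}$, and $|\cdot|$ for the Euclidean norm. A continuous map is \emph{piecewise linear} (PL) if its domain is a finite union of closed convex polyhedra on each of which it is affine. Compositions of PL maps are PL, and so is the inverse of an injective PL map on a cube. The maps between Euclidean spaces computed by ReLU networks are exactly the PL maps \cite{ABMM}. We use the Brouwer degree and invariance of domain, which says that a continuous injection from an open subset of $\R^m$ to $\R^m$ is open \cite{Dol}.

\subsection{2D ReLU CNNs}
We use the architecture of \cite{FSXZ}. A layer with kernel $K$ and bias $b$ sends $X\in\R^{c\times d\times d}$ to the tensor with entries
\[
\sigma\Big(b_p+\sum_{q=1}^{c}\sum_{s,t=-k}^{k}K_{p,q,s,t}\,X_{q,i+s,j+t}\Big),\qquad 1\le i,j\le d,
\]
where entries outside the image are zero. The class $\mathcal H^{W,L}_{2k+1}$ consists of the functions on $\R^{d\times d}$ given by $L$ such layers, each with at most $W$ channels, followed by an affine functional. The shift block $S^{s,t}$ is the kernel with a single entry $1$, at position $(s,t)$. With multiples of $S^{0,0}$, a CNN can apply a fully connected network to each pixel.

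\subsection{Associative Gates}\label{sub:gates}
A \emph{gate} on $\R^m$ is a PL map $\R^m\times\R^m\to\R^m$, written $x\diamond y$. It is \emph{associative on} $U$ if
\[
(x\diamond y)\diamond z=x\diamond(y\diamond z)\qquad\text{whenever }x,\ y,\ z,\ x\diamond y,\ y\diamond z\in U.
\]
A product $xy$ is \emph{associatively approximable on} $U$ if there are gates $\diamond_\nu$, associative on $U$, with $\sup_{x,y\in U}|x\diamond_\nu y-xy|\to0$. Our negative results assume only this weak form of associativity. The gates that we construct are associative on all of $\R^m$.

The gate of \cite{Yar,FSXZ} is
\[
\prd_n(x,y)=2\Big(\sq_n\big(\tfrac{x+y}{2}\big)-\sq_n\big(\tfrac x2\big)-\sq_n\big(\tfrac y2\big)\Big),
\]
where $\sq_n$ interpolates $t^2$ linearly between the multiples of $2^{-n}$. Let $n\ge2$ and $\eta=2^{1-n}$. Since $\sq_n(t)-t^2$ has period $\eta/2$, we have $\prd_n(\eta,y)=\eta y$. Since $\sq_n$ is linear on $[0,\eta/2]$, we have $\prd_n(x,y)=0$ when $x+y\le\eta$. Hence
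\[
\prd_n(\prd_n(\eta,\eta),\eta/2)=0\ne\eta^3/2=\prd_n(\eta,\prd_n(\eta,\eta/2)).
\]

By an \emph{algebra} we mean a finite-dimensional associative real algebra $A$ with unit, normed so that $\|xy\|\le\|x\|\|y\|$ and $\|1\|=1$. We put $B_M=\{x\in A:\|x\|\le M\}$. The commutative semisimple algebras are those isomorphic to some $\R^i\times\C^j$. We call $A$ \emph{smoothable} if its product is a limit of bilinear products on the same space, each isomorphic to some $\R^i\times\C^j$.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:alg}
Let $A$ be an algebra and let $M>0$.
\begin{itemize}
\item[(a)] If multiplication is associatively approximable on $B_M$, then $A$ is commutative and $M\le1$.
\item[(b)] If $A$ is smoothable and $M\le1$, then multiplication is associatively approximable on $B_M$.
\end{itemize}
In particular, for semisimple $A$ the two conditions in (a) are necessary and sufficient.
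\end{theorem}

\begin{remark}[Products of images]
Let $d\ge2$. Part (b) applies to three products on $\R^{d\times d}$: the Hadamard product, cyclic convolution, and one-sided zero-padded convolution. The last one gives the algebra $\R[s,t]/(s^d,t^d)$ generated by the shifts $S^{-1,0}$ and $S^{0,-1}$. To see that it is smoothable, replace $s^d$ by $\prod_{j=1}^d(s-j\eta)$, do the same for $t^d$, and let $\eta\to0$. Part (a) excludes the matrix product on every ball, however small.
\end{remark}

The commutativity in Theorem \ref{thm:alg} comes from a more general statement.

\begin{theorem}\label{thm:lie}
Let $G$ be a Lie group, and let $U\subset G$ be an open set, identified by a chart with an open subset of $\R^m$. Suppose that $U$ contains $g,g^2,\ldots,g^7$ for some $g\in G$. If the identity component of $G$ is not abelian, then there is $\epsilon_0>0$ such that every gate that is associative on $U$ satisfies
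\begin{equation}\label{eq:err}
\sup\{|x\diamond y-xy|:\ x,y,xy\in U\}\ge\epsilon_0.
\end{equation}
\end{theorem}

\begin{remark}[Parallel scans and activations]
The recurrence $h_t=a_th_{t-1}+b_t$ is parallelized with the operator $(a,b)(a',b')=(aa',ab'+b)$ \cite{Ble,SWL}. Theorem \ref{thm:lie} applies with $U=(0,1)\times(-1,1)$ and $g=(1/2,0)$, so the obstruction is present even for contractive recurrences. It holds for every PL architecture, including those with skip connections, max pooling or leaky ReLU. It disappears for the activation $\sigma^2$, which computes bilinear maps exactly.
\end{remark}

For the product on $[0,1]$ we also determine the cost.

\begin{theorem}\label{thm:gate}
There is an absolute constant $C$ with the following property. For every $n\ge1$, a ReLU network of width at most $C$ and depth at most $Cn$ computes an associative and commutative gate $\diamond_n$ on $\R$. On $[0,1]$ this gate is nondecreasing, $0\diamond_nx=0$, and $1\diamond_nx=x$. For all $D\ge2$ and $x_1,\ldots,x_D\in[0,1]$,
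\begin{equation}\label{eq:gate}
\Big|x_1\diamond_n\cdots\diamond_nx_D-\prod_{i=1}^Dx_i\Big|\le2^{2-n}.
\end{equation}
\end{theorem}

The size $\mathcal O(n)$ is optimal even without associativity. Indeed, a network with $P$ neurons has at most $2^P$ linear pieces on a line, and a function with $p$ pieces is at uniform distance at least $1/(8p^2)$ from $t^2$ on $[0,1]$.

\begin{corollary}\label{cor:cnn}
There is an absolute constant $C$ with the following property. For all $d\ge2$ and $k,n\ge1$, there is $h\in\mathcal H^{W,L}_{2k+1}$ with $W\le C$ and $L\le d/(2k)+Cn$ that is exactly invariant under all permutations of the pixels and satisfies
\[
\Big|h(X)-\prod_{i,j=1}^dX_{i,j}\Big|\le2^{2-n},\qquad X\in[0,1]^{d\times d}.
\]
Conversely, if any $h\in\mathcal H^{W,L}_{2k+1}$ approximates this product with uniform error $\epsilon<1/4$, then
\[
L\ge\max\Big\{\frac{d-1}{2k},\ \frac{\log(1/(8\epsilon))}{4\log(2W(2k+1)^2)}\Big\}.
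\]
\end{corollary}

We now compare these bounds with earlier product networks.

Fang et al.\ \cite[Proposition 1]{FSXZ} reach error $\epsilon$ with $12$ channels and depth $2d+\mathcal O(\log d\,\log(d/\epsilon))$, and they note that larger kernels reduce the first term to $\mathcal O(d/k)$. Corollary \ref{cor:cnn} finds the sharp constant in the first term and removes $d$ from the second. For fixed $k$ and fixed $W\ge C$, the least depth is $\Theta(d+\log(1/\epsilon))$.

For $D$ factors, the usual binary tree of gates has depth $\mathcal O(\log D\,\log(D/\epsilon))$ and $\mathcal O(D\log(D/\epsilon))$ weights \cite{OSZ}. Blanchard and Bennouna \cite{BB} pass through $\log$ and $\exp$, using two hidden layers and $\mathcal O(D^{3/2}\epsilon^{-1/2}\log(1/\epsilon))$ neurons. Formula \eqref{eq:sum} below has depth $\mathcal O(\log(1/\epsilon))$ and $\mathcal O(D\log(1/\epsilon))$ weights. The price is that our weights grow polynomially in $1/\epsilon$, whereas those of $\prd_n$ are bounded.

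\section{Proofs of Main Results}\label{sec:proofs}

The negative results concern a sequence of gates $\diamond=\diamond_\nu$, whose index we usually omit. A statement holds \emph{near} $p$ if there is a neighborhood of $p$, \emph{independent of $\nu$}, on which it holds for all large $\nu$. The word \emph{locally} has its usual meaning, so the neighborhood may then depend on $\nu$. Suppose that $f_\nu\to f$ uniformly near $p$, with $f$ continuous. Then a statement that holds for $y$ near $f(p)$ also holds for $y=f_\nu(x)$ with $x$ near $p$. In particular, such convergence is preserved by composition.

Our first proposition produces a cancellation law. Its proof is in Appendix \ref{app:cancel}.

\begin{proposition}\label{pro:cancel}
Let $G$ be any Lie group, and let $U$ and $g$ be as in Theorem \ref{thm:lie}. Let the gates $\diamond_\nu$ be associative on $U$, and suppose that the supremum in \eqref{eq:err} tends to $0$. Put $b=g^2$. Then
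\[
H(y)=b\diamond y\diamond b,\qquad\lambda(y)=b\diamond y,\qquad\rho(y)=y\diamond b
\]
are injective near $b$. Their inverses are defined near $b^3$, $b^2$ and $b^2$, respectively, and converge uniformly there to the inverses of $y\mapsto byb$, $y\mapsto by$ and $y\mapsto yb$.
\end{proposition}

In this setting, brackets may be dropped from a product of factors near positive powers of $g$, provided that the exponents add up to at most $7$. The reason is that all partial products then lie in $U$.

The next two propositions locate the threshold $M=1$. They are proved in Appendices \ref{app:large} and \ref{app:disc}.

\begin{proposition}\label{pro:large}
If $M>1$, then the multiplication of an algebra is never associatively approximable on $B_M$.
\end{proposition}

\begin{proposition}\label{pro:disc}
Let $\mathbb F$ be $\R$ or $\C$, and let $\epsilon>0$. There is a gate, associative on all of $\mathbb F$, with $|x\diamond y-xy|\le\epsilon$ whenever $|x|,|y|\le1$.
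\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lie}]
If there is no such $\epsilon_0$, then there are gates as in Proposition \ref{pro:cancel}. We build a local group from them, in the spirit of the theory of cancellative semigroups on manifolds \cite{BH}. All variables below are near $b$.

Put $\alpha=\rho^{-1}\circ\lambda$ and $\beta=\lambda^{-1}\circ\rho$, so that
\[
\alpha(u)\diamond b=b\diamond u,\qquad b\diamond\beta(v)=v\diamond b,\qquad\alpha(b)=\beta(b)=b.
\]
Define $u\bullet v=\lambda^{-1}(\alpha(u)\diamond v)$. This operation is PL on a product of cubes about $b$, and it converges uniformly to $ub^{-1}v$. The element $z=\rho^{-1}(u\diamond\beta(v))$ satisfies
\[
H(z)=b\diamond u\diamond\beta(v)=\alpha(u)\diamond b\diamond\beta(v)=\alpha(u)\diamond v\diamond b=H(u\bullet v).
\]
Hence $z=u\bullet v$, and we have the two identities
\begin{equation}\label{eq:two}
b\diamond(u\bullet v)=\alpha(u)\diamond v,\qquad(u\bullet v)\diamond b=u\diamond\beta(v).
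\end{equation}
They give $b\bullet v=v$ and $u\bullet b=u$. They also give
\begin{align*}
H((u\bullet v)\bullet w)&=b\diamond(u\bullet v)\diamond\beta(w)=\alpha(u)\diamond v\diamond\beta(w)\\
&=\alpha(u)\diamond(v\bullet w)\diamond b=H(u\bullet(v\bullet w)),
\end{align*}
so $\bullet$ is associative near $b$.

Fix a closed ball about $b$ on which these properties hold. For $u$ near $b$, the translations $v\mapsto u\bullet v$ and $v\mapsto v\bullet u$ are uniformly close to the identity on this ball. By Lemma \ref{lem:deg}(a), both take the value $b$ there. Thus $u$ has a left and a right inverse in the ball, and associativity shows that both translations are injective on it.

Consequently there are cubes $Q\subset Q'$ about $b$, independent of $\nu$, for which the hypotheses of Lemma \ref{lem:comm} hold when $\nu$ is large. That lemma gives $u\bullet v=v\bullet u$ on $Q$. In the limit, $ub^{-1}v=vb^{-1}u$ for all $u,v\in Q$. So $b^{-1}Q$ is a neighborhood of the identity whose elements commute. It generates the identity component, which is therefore abelian, a contradiction.
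\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
(a) The invertible elements form a Lie group $G$ that is open in $A$. Apply Theorem \ref{thm:lie} with $U=\{x\in G:\|x\|<M\}$ and $g=t\cdot1$, where $0<t<\min\{1,M\}$. The identity component of $G$ must be abelian. Hence $1+sx$ and $1+sy$ commute for small $s$, and so $xy=yx$. Proposition \ref{pro:large} gives $M\le1$.

(b) Choose commutative semisimple products that converge to the product of $A$. After multiplying them by scalars tending to $1$, we may assume that the norm is submultiplicative for each of them. This scaling does not change their isomorphism types. Fix one of these products and an isomorphism onto $\R^i\times\C^j$. The powers of any $x\in B_1$ are bounded, so every coordinate of its image has modulus at most $1$. Applying Proposition \ref{pro:disc} in each coordinate approximates this product uniformly on $B_1$ by gates that are associative on all of $A$. A diagonal sequence proves the claim.
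\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gate}]
We use an additive generator, the classical way to produce associative functions \cite{Lin}. Our generator is a truncated form of Mitchell's piecewise linear logarithm \cite{Mit}, taken to a base close to $1$. Set
\[
a=2^{-n},\qquad q=1-a,\qquad N=n2^n,\qquad\theta=q^N\in[4^{-n},2^{-n}].
\]
Let $\psi$ interpolate $q^t$ linearly between the integers. It is decreasing, and $\psi(t+j)=q^j\psi(t)$ for $j\in\mathbb Z$. For $x\in\R$ and $t\ge0$, put $\bar x=\min\{\sigma(x),1\}$ and
\[
\Lambda(x)=\psi^{-1}\big(\theta+(1-\theta)\bar x\big),\qquad
E(t)=\frac{\psi(\min\{t,N\})-\theta}{1-\theta}.
\]
Define $x\diamond_ny=E(\Lambda(x)+\Lambda(y))$. By Lemma \ref{lem:psi}, networks of bounded width and depth $\mathcal O(n)$ compute $\Lambda$ and $E$ exactly. Since $\Lambda\ge0$ and $\Lambda(E(t))=\min\{t,N\}$, every bracketing gives
\begin{equation}\label{eq:sum}
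x_1\diamond_n\cdots\diamond_nx_D=E(T),\qquad T=\sum_{i=1}^D\Lambda(x_i).
\end{equation}
This proves associativity and commutativity. The gate is nondecreasing because $\Lambda$ and $E$ are nonincreasing. The claims about $0$ and $1$ follow from $\Lambda(0)=N$ and $\Lambda(1)=0$.

We estimate the error in three steps. First, the definition of $E$ gives $0\le\psi(T)-E(T)\le\theta$.

Second, let $\gamma=-\ln q\le a/q\le a+2a^2$. For $t\ge0$ we have
\[
\exp(-\gamma t)\le\psi(t)\le\exp(-at).
\]
The left inequality is convexity, and the right one follows from $\psi(j+r)=q^j(1-ar)$ for $0\le r\le1$. So $\psi(T)$ and $\prod_i\psi(\Lambda(x_i))$ both lie between $\exp(-\gamma T)$ and $\exp(-aT)$. They differ by at most $(\gamma-a)T\exp(-aT)\le a$.

Third, let $u_i=1-x_i$ and $F(s)=\prod_i(1-su_i)$. Then $F(1)=\prod_ix_i$ and $F(1-\theta)=\prod_i\psi(\Lambda(x_i))$. For $s\in[0,1]$, the number
\[
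-sF'(s)=\sum_isu_i\prod_{j\ne i}(1-su_j)
\]
is the probability that exactly one of $D$ independent events occurs, so it lies in $[0,1]$. Hence $|F(1-\theta)-F(1)|\le\theta/(1-\theta)\le2\theta$. The total error is at most $a+3\theta\le2^{2-n}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cnn}]
Apply $\Lambda$ to each pixel, add the results by Lemma \ref{lem:sum}, apply $E$ to each pixel, and read off the central one. This computes \eqref{eq:sum} with $D=d^2$, which is symmetric and has the stated error.

For the converse, set all pixels equal to $1$ except $X_{1,1}=x$ and $X_{d,d}=y$. If $2kL<d-1$, no neuron depends on both $x$ and $y$, so $h=h_1(x)+h_2(y)$. The mixed difference over $\{0,1\}^2$ is $0$ for $h$ and $1$ for $xy$, which forces $\epsilon\ge1/4$.

Next put $x=y=t$ and $P=W(2k+1)^2$. Each neuron has at most $P$ inputs and feeds at most $P$ neurons. Thus at most $2P^L$ neurons of the last layer depend on $t$, and each has at most $(2P)^L$ linear pieces. So $h$ has at most $(2P)^{2L}$ pieces, and $\epsilon\ge(2P)^{-4L}/8$.
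\end{proof}

\section{Conclusion}\label{sec:con}

On the unit interval, the multiplication gate can be made associative without changing the order of its size, and this leads to 2D CNNs of optimal depth for the product of all pixels. Beyond the unit ball, or without commutativity, exact associativity is incompatible with arbitrarily accurate ReLU approximation.

Some questions remain. We do not know whether Theorem \ref{thm:alg}(b) holds for commutative algebras that are not smoothable. Our argument gives no useful value of $\epsilon_0$. Finally, a gate could act on a larger state space from which the product is decoded. It would be interesting to know whether, for a nonabelian group, the dimension of that space must grow as the error tends to zero.

\appendix

\section{Basic Network Constructions}

Associativity requires networks for $\psi$ and $\psi^{-1}$ that are exact inverses of each other. We combine the digit-by-digit evaluation of $\exp$ and $\log$ \cite{Mul}, a ReLU switch in the style of \cite{LS}, and the median device of \cite{LSYZ}.

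\begin{lemma}\label{lem:psi}
The functions $\psi$ on $[0,N]$ and $\psi^{-1}$ on $[\theta,1]$ are computed exactly by ReLU networks of width $\mathcal O(1)$ and depth $\mathcal O(n)$, with weights of magnitude at most $2^{\mathcal O(n)}$.
\end{lemma}

\begin{proof}
For $0\le w\le\omega$ and $\delta>0$, we have
\begin{equation}\label{eq:switch}
w-\sigma\Big(w-\frac{\omega}{\delta}\sigma(\ell)\Big)=
\begin{cases}0,&\ell\le0,\\ w,&\ell\ge\delta.\end{cases}
\end{equation}
So two layers can add or subtract $w$ according to a test $\ell>0$, provided that every successful test has margin $\delta$.

Fix $s\in\{1/4,1/2,3/4\}$, and let $t\in[0,N]$ satisfy $\dist(t,s+\mathbb Z)\ge1/8$. Write $t=j+r$ with $j\in\{0,\ldots,N\}$ and $s-1<r<s$. Start from $\tau=t$ and run the loop
\begin{equation}\label{eq:loop}
\text{for }i=\lfloor\log_2N\rfloor,\ldots,0:\quad\text{if }\tau>2^i-1+s,\text{ subtract }2^i\text{ from }\tau.
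\end{equation}
Before step $i$ we have $\tau=j'+r$ with an integer $0\le j'<2^{i+1}$. The test succeeds exactly when $j'\ge2^i$, and then it has margin $1/8$. Thus the successful indices are the positions of the ones in the binary expansion of $j$, and the loop ends with $\tau=r$.

To compute $\psi(t)$, keep a copy of $t$, run the loop, and put
\[
y=\psi(r)=1-a\sigma(r)+(a/q)\sigma(-r)\in[0,2].
\]
Run the loop again, and at each success also subtract $(1-q^{2^i})y$ from $y$. The result is $q^j\psi(r)=\psi(t)$.

To compute $t$ from $\psi(t)$, simulate \eqref{eq:loop} while storing $y=\psi(\tau)\in[0,2]$ and the counter $t-\tau$, which starts at $0$. The test becomes $\psi(2^i-1+s)-y>0$. Its margin is $a\theta/8$, since $|\psi'|\ge a\theta$ to the left of $N$. At each success, add $(q^{-2^i}-1)y\le2/\theta$ to $y$ and add $2^i$ to the counter. At the end the counter equals $j$, and $r=(\sigma(1-y)-q\sigma(y-1))/a$.

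Both programs have $\mathcal O(n)$ steps and store boundedly many numbers. By \eqref{eq:switch}, they are networks with the stated bounds. Finally, every $t$ satisfies $\dist(t,s+\mathbb Z)\ge1/8$ for at least two of the three values of $s$. Run the three networks in parallel and take the median of their outputs, which needs a bounded number of neurons. The result is exact for every $t\in[0,N]$.
\end{proof}

\begin{lemma}\label{lem:sum}
Given nine copies of a nonnegative $d\times d$ image, $\lceil d/(2k)\rceil$ convolutional layers with nine channels compute the sum of its entries at the pixel $(\lceil d/2\rceil,\lceil d/2\rceil)$.
\end{lemma}

\begin{proof}
Let $T_i$ be the zero-padded shift by $i$ on $\R^d$. Then $T_iT_j=T_{i+j}$ whenever $ij\ge0$. By induction,
\[
\mathsf M=\begin{pmatrix}T_k&0&0\\0&T_{-k}&0\\ \sum_{i=1}^kT_i&\sum_{i=1}^kT_{-i}&T_0\end{pmatrix}
\quad\text{satisfies}\quad
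\mathsf M^j\begin{pmatrix}z\\z\\z\end{pmatrix}=\begin{pmatrix}T_{jk}z\\T_{-jk}z\\ \sum_{|i|\le jk}T_iz\end{pmatrix}.
\]
Since $T_s\otimes T_t$ is convolution with $S^{s,t}$, the operator $\mathsf M\otimes\mathsf M$ is a nine-channel convolution. Its kernel is nonnegative, so the activation has no effect. After $j$ layers, the last channel holds the sums over square windows of radius $jk$. For $jk\ge d/2$, the central window covers the image.
\end{proof}

\section{Proof of Proposition \ref{pro:cancel}}\label{app:cancel}

Fix a small closed ball $C_1$ about $g$ with the following property. For large $\nu$, brackets may be dropped from products of total exponent at most $7$ whose factors lie in $C_1$ or equal $g^2$ or $g^4$. We apply Lemma \ref{lem:deg}(a) three times.

First, apply it to $t\mapsto g^3t$ on $C_1$. We obtain a ball $C_2\subset C_1$ about $g$ such that, for large $\nu$ and every $s\in C_2$,
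\begin{equation}\label{eq:t}
s\diamond b\diamond t=g^4\quad\text{for some }t\in C_1.
\end{equation}

Second, apply it to $s\mapsto gs$ on $C_2$. We obtain a ball $C_3\subset C_1$ about $g$ and a neighborhood $Y$ of $b$ such that, for large $\nu$, every $u\in C_3$ and every $y\in Y$,
\begin{equation}\label{eq:s}
u\diamond s=y\quad\text{for some }s\in C_2.
\end{equation}
None of the sets chosen so far depends on $\nu$.

Third, apply it to $u\mapsto bug^4$ on $C_3$. For large $\nu$, the image of $C_3$ under the PL map $J(u)=b\diamond u\diamond g^4$ has interior points. So some affine piece of $J$ that meets $C_3$ in a set with interior is nonsingular. Hence $J$ is injective on a nonempty open set $V\subset C_3$, which may depend on $\nu$.

Now let $y\in Y$ be arbitrary. Pick $u_0\in V$, choose $s$ with $u_0\diamond s=y$ by \eqref{eq:s}, and choose $t$ by \eqref{eq:t}. For all $u\in V$,
\[
H(u\diamond s)\diamond t=b\diamond u\diamond(s\diamond b\diamond t)=J(u).
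\]
Therefore $u\mapsto u\diamond s$ is injective on $V$, and $H$ is injective on its image. By invariance of domain, this image is a neighborhood of $y$. So $H$ is locally injective at every point of the fixed set $Y$. The same holds for $\lambda$ and $\rho$, because $H(y)=\lambda(y)\diamond b=b\diamond\rho(y)$. Lemma \ref{lem:deg}(b) completes the proof. \qed

\section{Proof of Proposition \ref{pro:large}}\label{app:large}

Suppose that gates $\diamond_\nu$, associative on $B_M$, converge uniformly there to the product. Proposition \ref{pro:cancel} applies to the group of invertible elements, with $g=b=1$.

\medskip\noindent\textbf{A local unit.}
Put $e=\rho^{-1}(1)$ and $e'=\lambda^{-1}(1)$. Both tend to $1$. Every $z$ near $1$ equals $1\diamond y$ with $y=\lambda^{-1}(z)$, so $e\diamond z=(e\diamond1)\diamond y=z$. Similarly $z\diamond e'=z$. Hence $e=e\diamond e'=e'$ is neutral near $1$.

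Fix $R\in(1,M)$ and let $\Omega=\{x:\|x\|<R\}$. Let $V_1\subset\Omega$ be a closed ball about $1$ of radius $r_1$, so small that $R(1+r_1)<M$ and that $e$ is neutral on $V_1$. For large $\nu$, products $x\diamond y\diamond z$ with $x\in\Omega$ and $y,z\in V_1$ may be rebracketed. By Lemma \ref{lem:deg}(a), there is a closed ball $V_0$ about $1$ of radius $r<r_1$ whose elements have left and right inverses in $V_1$ with respect to $e$. The two inverses of $y$ coincide by associativity, and we call them $\bar y$. From now on, fix one large $\nu$ for which also $\|e-1\|<r/2$ and the approximation error is at most $1/2$ in the norm $\|\cdot\|$.

\medskip\noindent\textbf{Regular points.}
Write $L_x(y)=x\diamond y$. Call $x\in\Omega$ \emph{regular} if $L_x(e)=x$ and $L_x$ is locally injective at $e$. The point $e$ is regular.

Let $x$ be regular and $y\in V_0$. The map $z\mapsto z\diamond\bar y$ is injective on $V_1$ and sends $y$ to $e$. Since $L_x(z\diamond\bar y)=L_x(z)\diamond\bar y$, the map $L_x$ is locally injective at $y$. Moreover, $L_{x\diamond y}=L_x\circ L_y$ on $V_1$, where $L_y$ is injective and sends $e$ to $y$. Thus every point of $L_x(V_0)\cap\Omega$ is regular.

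\medskip\noindent\textbf{A uniform radius.}
Only finitely many matrices $T$ occur as the derivative of the gate in its second argument. Choose $\kappa>0$ with $\|Tv\|\ge2\kappa\|v\|$ for all $v$ and all invertible $T$ among them. If $x$ is regular, the local inverse of $L_x$ at any point of $V_0$ is then Lipschitz with constant $1/(2\kappa)$ on a small ball. We claim that
\begin{equation}\label{eq:ball}
\{w:\|w-x\|<\kappa r/2\}\subset L_x(V_0).
\end{equation}
Given such a $w$, let $y$ minimize $\|L_x(y)-w\|+\kappa\|y-e\|$ over $V_0$. Comparison with $e$ gives $\|y-e\|<r/2$, so $y$ is interior to $V_0$. If $L_x(y)\ne w$, we can move $L_x(y)$ a small distance $\delta$ toward $w$ by moving $y$ at most $\delta/(2\kappa)$. This lowers the objective by at least $\delta/2$, which is impossible. So \eqref{eq:ball} holds. Its radius does not depend on $x$, and $\Omega$ is convex. Therefore every point of $\Omega$ is regular.

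\medskip\noindent\textbf{The contradiction.}
Let $Z=\{x\in\Omega:0\diamond x=x\}$. Since $\|0\diamond x\|\le1/2$ on $\Omega$, the set $Z$ is a compact subset of $B_{1/2}$. It is nonempty by Brouwer's fixed point theorem. If $x\in Z$ and $y\in V_0$, then $0\diamond(x\diamond y)=x\diamond y$. By \eqref{eq:ball}, $Z$ is open. But $A$ has no nonempty compact open subset. \qed

\section{Proof of Proposition \ref{pro:disc}}\label{app:disc}

Let $\Theta=\R/\mathbb Z$ if $\mathbb F=\C$, and let $\Theta$ be the subgroup $\{0,1/2\}$ if $\mathbb F=\R$. For an integer $J\ge3$, consider the additive semigroup $Z=[1/J,\infty)\times\Theta$ and the homomorphism $\chi(t,\phi)=\exp(-t+2\pi i\phi)$.

Divide $Z$ by the grid of mesh $1/J$. In the complex case, also cut each square along a diagonal. Let $\Gamma:Z\to\mathbb F$ be affine on each simplex, equal to $\chi$ at the vertices with $t\le J$, and equal to $0$ at the other vertices. Then $\sup|\Gamma-\chi|\to0$ as $J\to\infty$.

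In the complex case, $\Gamma$ maps the squares in $\{t\le J\}$ homeomorphically onto the trapezoids between consecutive concentric regular $J$-gons. It maps $\{t\ge J\}$ onto the innermost filled $J$-gon. The real case is the same, with intervals in place of polygons. Thus $P=\Gamma(Z)$ is a convex polygon or an interval, and it converges to the closed unit ball of $\mathbb F$.

Two distinct points $p,p'$ can have the same image only if both lie in $\{t\ge J\}$. In that case $\Gamma(p+p'')=0=\Gamma(p'+p'')$ for every $p''\in Z$, because both sums lie in $\{t\ge J+1/J\}$. Hence
\[
\Gamma(p)\circ\Gamma(p')=\Gamma(p+p')
\]
is a well-defined associative operation on $P$. Its graph is the image of $(p,p')\mapsto(\Gamma(p),\Gamma(p'),\Gamma(p+p'))$, where $p$ and $p'$ may be restricted to $\{t\le J+1/J\}$. This graph is a finite union of compact polytopes, so the operation is PL.

The nearest-point projection $\Pi:\mathbb F\to P$ is PL and fixes $P$. So $x\diamond y=\Pi(x)\circ\Pi(y)$ is a gate, associative on all of $\mathbb F$. As $J\to\infty$, the projection tends to the identity uniformly on the unit ball, and $\Gamma-\chi$ tends to $0$ uniformly. Since $\chi$ is a homomorphism, $x\diamond y\to xy$ uniformly for $|x|,|y|\le1$. \qed

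\section{Technical Lemmas}

\begin{lemma}\label{lem:deg}
Let $C\subset\R^m$ be a closed ball about $p$, and let $f:C\to\R^m$ be continuous and injective.
\begin{itemize}
\item[(a)] There is $\delta>0$ such that every continuous $\tilde f:C\to\R^m$ with $\sup_C|\tilde f-f|\le\delta$ takes each value $w$ with $|w-f(p)|\le\delta$. If $\tilde f$ is locally injective, it takes each such value exactly once.
\item[(b)] If continuous, locally injective maps $f_\nu$ converge to $f$ uniformly on $C$, then they are injective near $p$. Their inverses are defined near $f(p)$ and converge uniformly there to $f^{-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $3\delta=\dist(f(p),f(\partial C))>0$. Homotopy invariance gives $\deg(\tilde f,C,w)=\deg(f,C,f(p))=\pm1$, so $w$ has a preimage. A locally injective map on a connected open set has the same local degree, $1$ or $-1$, at every point. For such a map the number of preimages is therefore the absolute value of the degree. This proves (a).

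For (b), take a neighborhood of $p$ on which $|f-f(p)|\le\delta/2$. By (a), $f_\nu$ is injective there for large $\nu$, and $f_\nu^{-1}(w)\in C$ is defined for $|w-f(p)|\le\delta$. Finally, $|f(f_\nu^{-1}(w))-w|\le\sup_C|f-f_\nu|$, and $f^{-1}$ is uniformly continuous on $f(C)$.
\end{proof}

The last lemma is a local form of Gluck's theorem \cite{Glu}. We include a proof because we need its conclusion on a prescribed neighborhood.

\begin{lemma}\label{lem:comm}
Let $Q\subset Q'$ be open cubes about $b\in\R^m$, and let $\bullet:\overline{Q'}\times\overline{Q'}\to\R^m$ be PL, with $Q\bullet Q\subset Q'$. Suppose that $b$ is neutral, that $(u\bullet v)\bullet w=u\bullet(v\bullet w)$ for $u,v,w\in Q$, and that left and right translations by elements of $Q$ are injective on $Q'$. Then $u\bullet v=v\bullet u$ for all $u,v\in Q$.
\end{lemma}

\begin{proof}
Let $P_i$ be the finitely many closed convex polyhedra on which $\bullet$ is affine. Choose $v_0\in Q$ that lies on the boundary of none of the convex sets $\{v:(b,v)\in P_i\}$. If $P_i$ contains $(b,v_0)$, it then contains $(b,v)$ for all $v$ in a neighborhood of $v_0$. As $b\bullet v=v$, on such a piece $u\bullet v=v+T_i(u-b)$ for some matrix $T_i$.

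These pieces cover a product $O\times O'\subset Q\times Q$ of open balls about $b$ and $v_0$. For fixed $u\in O$, the function $v\mapsto u\bullet v-v$ is continuous on $O'$ and takes finitely many values. It is therefore a constant $c(u)$. For $u,u'$ in a smaller ball $O_1$ about $b$, it follows that
\[
(u\bullet u')\bullet v_0=v_0+c(u)+c(u')=(u'\bullet u)\bullet v_0.
\]
Cancelling $v_0$ shows that the elements of $O_1$ commute.

Suppose now that $w\in Q$ commutes with every element of $O_1$. The set of $v\in Q$ that commute with $w$ contains $b$ and is closed in $Q$. It is also open. Indeed, if $v$ commutes with $w$, then by associativity so does every point of $v\bullet O_1$, and this set is a neighborhood of $v$ by invariance of domain. Since $Q$ is connected, $w$ commutes with all of $Q$.

Applying this first to $w\in O_1$ shows that every element of $Q$ commutes with every element of $O_1$. Applying it then to an arbitrary $w\in Q$ proves the lemma.
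\end{proof}

\end{document}
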